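\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Inc}{\mathcal{I}_{\mathrm{nc}}}
\newcommand{\Vnc}{V_{\mathrm{nc}}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}

\title{Multiple Testing with Negative Controls:\\ Short Proofs by Varying One Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Negative controls make it possible to test many hypotheses without knowing the
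null distribution. Gao and Zhao proved two theorems in support of this
practice, and we derive both from one elementary fact about ranks. The first
theorem says that p-values obtained by ranking among the controls are valid and
positive regression dependent on the true nulls (PRDS). We prove it under both
of its sets of conditions with a single identity. The second says that a
step-up procedure calibrated by the controls keeps the false discovery rate
(FDR) below its nominal level. We replace its martingale proof by a count over
$m+1$ equally likely data sets, where $m$ is the number of controls. The count
also proves more: ordinary stochastic dominance can replace uniform stochastic
dominance, and the offset in the FDR estimate can be lowered from $2$ to $1$.
\end{abstract}

\section{Introduction}

In large-scale testing, the null distribution of the test statistics is often
unknown or distorted. Standard tools such as the Benjamini--Hochberg (BH)
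procedure \cite{bh} then lack the valid p-values that they need. One remedy is
to compare each statistic with negative controls, which are statistics whose
null hypotheses are known to hold. Since all the comparisons use the same
controls, they are dependent, and error control requires a separate argument.

Gao and Zhao \cite{gz} proved two theorems on this problem. Their Theorem~3.1
establishes positive dependence of the resulting p-values, and their
Theorem~4.1 establishes FDR control when the nulls and the controls may all
have different distributions. In this paper we give short, self-contained
proofs of both, the second under weaker assumptions. Our theorems carry the
same numbers as theirs.

\subsection{Motivating example}

Take one null statistic and three controls, and suppose the four are
exchangeable. We are told their sorted values $W_1<\dots<W_4$ and the order of
the controls among themselves. The only information missing is the rank $K$ of
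the null statistic, and the four possibilities in Table~\ref{tab} are equally
likely.

\begin{table}[ht]
\centering
\caption{The possible positions of one null statistic among three controls.}
\label{tab}
\begin{tabular}{c|c|ccc}
\toprule
$K$ & Null & Smallest control & Middle control & Largest control\\
\midrule
1 & $W_1$ & $W_2$ & $W_3$ & $W_4$\\
2 & $W_2$ & $W_1$ & $W_3$ & $W_4$\\
3 & $W_3$ & $W_1$ & $W_2$ & $W_4$\\
4 & $W_4$ & $W_1$ & $W_2$ & $W_3$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Overview of the proofs}

Our first proof reads the table downwards. The null statistic rises and no
control does, so no p-value can fall. If the other test statistics tend to rise
with the null statistic, they push the p-values in the same direction.

Our second proof compares the first $k$ rows, which differ only in the
placement of $W_1,\dots,W_k$. A step-up procedure whose threshold lies above
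these values cannot tell the rows apart. The contribution of one null to the
FDR is therefore a single fraction, and the definition of the threshold bounds
it. To allow unequal distributions, we fill the table with the uniform
variables that generate the statistics.

\subsection{Literature review}

Ranks among negative controls are also known as conformal p-values. Bates et
al.\ \cite{bates} proved their PRDS property under independence, and Marandon
et al.\ \cite{marandon} did so under exchangeability; see \cite{abb} for a
textbook account and \cite{df2} for randomized p-values with ties. The idea of
conditioning on the pooled values of one null statistic and the controls comes
from this literature \cite{marandon,jc,df1}. Under exchangeability alone, our
first proof is that known argument, and we claim no gain there. What we add is
that the same few lines cover test statistics that are only positively
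dependent. The one earlier proof of the full theorem that we know is in
\cite{gz}. It fixes all but one order statistic of the controls and compares
two double integrals against a conditional density, with the help of three
lemmas.

FDR control by a step-up rule based on controls was proved with martingales in
\cite{wbc,mr}, following Storey, Taylor and Siegmund \cite{sts}. Leave-one-out
proofs are given in \cite{marandon,jc} and by Gao and Roquain \cite{gr}, who
also treat an estimated null proportion with a capped threshold. These works
assume exchangeable controls. Jin and Cand\`es \cite{jc} and Deng and Fu
\cite{df1} bound the observed p-value below by an unobserved exact one, as we
implicitly do; the latter allow some arbitrary controls at the price of an
inflated FDR bound. For the setting of \cite[Theorem~4.1]{gz}, we know only the
original proof. It uses a backward super-martingale in continuous time,
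comparisons with binomial laws, inverse binomial moments, and optional
stopping. Our proof uses none of these.

Two smaller steps below are also borrowed. Looking at the last position at
which a null is rejected resembles the proof of Blanchard and Roquain
\cite[Lemma~3.2(i)]{br}. Trading a tail probability for its indicator before
summing over the nulls is a familiar device for adaptive procedures; compare
\cite{sarkar}. The step that appears to be new is to pool on the uniform scale
while fixing the order of the controls, which lets each control keep its own
distribution.

\subsection{Outline and notation}

Section~\ref{sec:setup} fixes the setting. Section~\ref{sec:prds} states the
rank lemma and the PRDS theorem, Section~\ref{sec:fdr} states the FDR theorem,
and Section~\ref{sec:disc} discusses ties and dependence. Complete proofs are
in Appendix~\ref{sec:proofs}; they rely on none of the results cited above.

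The words ``increasing'' and ``decreasing'' are meant in the weak sense, and
vectors are compared coordinatewise. We write $x\vee y=\max(x,y)$.

\section{Setup and terminology}\label{sec:setup}

We use the setting of \cite{gz}. The hypotheses $H_i$ to be tested are indexed
by $\I=\{1,\dots,n\}$, and an unknown subset $\I_0$ of size $n_0$ indexes the
true nulls. The negative controls are indexed by $\Inc=\{n+1,\dots,n+m\}$.
Every index $l$ has a statistic $T_l$ with distribution function $F_l$, and
small values favour rejection. As in \cite{gz}, each $F_l$ is continuous and
the statistics are almost surely distinct. We write
\[
\bm T=(T_1,\dots,T_n),\qquad \bm C=(T_{n+1},\dots,T_{n+m}),
\]
and $\bm T_{-i}$ for $\bm T$ without its $i$th coordinate. If a procedure makes
$\widehat R$ rejections, then
\[
\FDR=\sum_{i\in\I_0}\EE[\xi_i],\qquad\text{where}\quad
\xi_i=\frac{\ind{H_i\text{ is rejected}}}{\widehat R\vee1}.
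\]

\section{The p-value perspective}\label{sec:prds}

\subsection{Rank p-values}

For $\bm t\in\RR^n$ and $\bm c\in\RR^m$, let $\rho(\bm t,\bm c)$ be the vector
with coordinates
\[
\rho_l(\bm t,\bm c)=\frac{1+\#\{j:c_j\le t_l\}}{m+1},\qquad l\in\I.
\]
The map $\rho$ is increasing in $\bm t$ and decreasing in $\bm c$. The Rank
Among Negative Controls (RANC) p-values are $\bm p=\rho(\bm T,\bm C)$. We call
$p_i$ \emph{valid} if $\PP(p_i\le\alpha)\le\alpha$ for every $\alpha\in(0,1)$.

\begin{definition}
A set $\D\subseteq\RR^n$ is \emph{increasing} if its indicator function is
increasing. A random vector $\bm Y\in\RR^n$ is \emph{PRDS on $\I_0$} if
$x\mapsto\PP(\bm Y\in\D\mid Y_i=x)$ is increasing for each $i\in\I_0$ and each
increasing Borel set $\D$.
\end{definition}

\subsection{Varying one rank}

Let $\bm X=(X_0,X_1,\dots,X_m)$ have almost surely distinct coordinates, with
sorted values $W_1<\dots<W_{m+1}$. Define the rank $K$ by $X_0=W_K$, and the
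permutation $\sigma$ of $\{1,\dots,m\}$ by
$X_{\sigma(1)}<\dots<X_{\sigma(m)}$. The general form of row $k$ of
Table~\ref{tab} is the vector $\bm X^{(k)}$ given by
\begin{equation}\label{eq:rows}
X^{(k)}_0=W_k,\qquad
X^{(k)}_{\sigma(r)}=
\begin{cases}W_r,&r<k,\\ W_{r+1},&r\ge k.\end{cases}
\end{equation}
Thus $\bm X=\bm X^{(K)}$. Coordinate $0$ of $\bm X^{(k)}$ is increasing in $k$,
and every other coordinate is decreasing in $k$.

\begin{lemma}\label{lem}
Suppose that permuting the coordinates of $\bm X$ does not change the joint law
of $\bm X$ and a random vector $Z$. Then $K$ is uniform on $\{1,\dots,m+1\}$
and independent of $\G=(W_1,\dots,W_{m+1},\sigma,Z)$.
\end{lemma}

\subsection{Validity and PRDS}

\begin{theorem}[Gao and Zhao]\label{thm:prds}
Assume either of the following.
\begin{enumerate}
\item[(i)] The controls are i.i.d., every $T_i$ with $i\in\I_0$ has their
common distribution, $\bm T$ is independent of $\bm C$, and $\bm T$ is PRDS on
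$\I_0$.
\item[(ii)] The law of $(T_1,\dots,T_{n+m})$ is invariant under permutations of
the coordinates in $\I_0\cup\Inc$.
\end{enumerate}
Then $p_i$ is valid for every $i\in\I_0$, and $\bm p$ is PRDS on $\I_0$.
\end{theorem}

The proof, in Appendix~\ref{app:prds}, applies Lemma~\ref{lem} to
$\bm X=(T_i,\bm C)$. It writes $\PP(\bm p\in\D\mid K=k)$ as the expectation of
a function that increases with the null statistic and decreases with the
controls, evaluated at row $k$. The two conditions correspond to two choices of
$Z$.

\section{The rejection threshold perspective}\label{sec:fdr}

In this section the statistics take values in $[0,1]$, as in
\cite[Section~4]{gz}. Let
\[
R(t)=\#\{l\in\I:T_l\le t\},\qquad \Vnc(t)=\#\{j\in\Inc:T_j\le t\}.
\]
Fix a level $q>0$, a tuning parameter $0<\lambda\le1$ and an offset $a\ge1$.
The FDR at threshold $t$ is estimated by
\[
\widehat{\FDR}(t)=\frac{n\hat\pi\,(\Vnc(t)+a)}{(m+1)\,(R(t)\vee1)},\qquad
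\hat\pi=
\begin{cases}
1,&\lambda=1,\\[1mm]
\dfrac{n+1-R(\lambda)}{n}\cdot\dfrac{m+1}{m-\Vnc(\lambda)},&\lambda<1,
\end{cases}
\]
where division by zero gives $\infty$. Put
\[
\A=\{t\in[0,\lambda]:\widehat{\FDR}(t)\le q\},\qquad \tau_q=\sup\A.
\]
The step-up procedure rejects $H_l$ when $T_l\le\tau_q$, and rejects nothing
when $\A$ is empty.

\begin{theorem}\label{thm:fdr}
Assume both of the following.
\begin{enumerate}
\item[(a)] $F_i(t)\le F_j(t)$ for all $t$, all $i\in\I_0$ and all $j\in\Inc$.
\item[(b)] The statistics indexed by $\I_0\cup\Inc$ are mutually independent,
and jointly independent of the remaining statistics.
\end{enumerate}
Then the step-up procedure satisfies $\FDR\le q$. When $\lambda=1$, it
satisfies $\FDR\le qn_0/n$.
\end{theorem}

We outline the argument here and give it in full in Appendix~\ref{app:fdr}.
Generate a null statistic $T_i$ and the controls from uniform variables, and
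apply Lemma~\ref{lem} to those variables. Suppose that row $k$ is the last in
which $H_i$ is rejected, with threshold $t$. Then rows $1,\dots,k$ all make the
same $R(t)$ rejections, and at least $k-1$ controls are at most $t$. So $H_i$
contributes $k/\{(m+1)R(t)\}\le q/(n\hat\pi)$, and it remains to average and
sum over $i$.

\begin{remark}
Theorem~4.1 of \cite{gz} is a special case. It takes $a=2$, assumes that all
$n+m$ statistics are independent, and assumes \emph{uniform} stochastic
dominance:
\[
\PP(T_i\le s\mid T_i\le t)\le\PP(T_j\le s\mid T_j\le t),\qquad
0<s\le t\le1,\ i\in\I_0,\ j\in\Inc.
\]
Setting $t=1$ gives condition (a). The converse fails, because uniform
dominance forces $F_i/F_j$ to be increasing. For two distinct shifts of a
Cauchy law, mapped to $[0,1]$ by a common increasing transformation, this ratio
tends to $1$ at both ends without being constant.
\end{remark}

\begin{remark}
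With $\lambda=1$ and $a=1$, the step-up procedure is the BH procedure applied
to the RANC p-values \cite{mr}. So BH controls the FDR under (a) and (b) with
no modification of the p-values, although they need not be PRDS under these
conditions \cite[Appendix~B.1]{gz}.
\end{remark}

\section{Discussion}\label{sec:disc}

Both theorems follow once the rank of a single null is separated from the rest
of the randomness. In the FDR proof the ranks are those of uniform variables,
so ties among the statistics do no harm. Theorem~\ref{thm:fdr} therefore holds
for arbitrary distribution functions, provided that the procedure is defined by
rule \eqref{eq:rule} below. On the other hand, that proof holds the other test
statistics fixed while the rank varies. It does not cover the positively
dependent statistics allowed in Theorem~\ref{thm:prds}(i).

\appendix

\section{Technical proofs}\label{sec:proofs}

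\subsection{Results in Section~\ref{sec:prds}}\label{app:prds}

\begin{proof}[Proof of Lemma~\ref{lem}]
Given $Z$ and the sorted values, the $(m+1)!$ orderings of the coordinates of
$\bm X$ are equally likely by symmetry. These orderings correspond one to one
to the $(m+1)\cdot m!$ pairs $(K,\sigma)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prds}]
Fix $i\in\I_0$. Let $Z$ be a constant under (i), and let $Z=\bm T_{-i}$ under
(ii). Lemma~\ref{lem} applies to $\bm X=(T_i,\bm C)$, so $p_i=K/(m+1)$ is
valid. For an increasing set $\D$, define
\[
h_z(x,\bm c)=\PP\big(\rho(\bm T,\bm c)\in\D\mid T_i=x,\ Z=z\big).
\]
This is decreasing in $\bm c$, because $\rho$ is. It is increasing in $x$,
because $\{\bm t:\rho(\bm t,\bm c)\in\D\}$ is an increasing set and $\bm T$ is
either PRDS, under (i), or conditionally equal to $(x,z)$, under (ii). In both
cases $\bm T$ and $\bm C$ are independent given $(T_i,Z)$. Hence
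$\PP(\bm p\in\D\mid\bm X,Z)=h_Z(\bm X)=h_Z(\bm X^{(K)})$. As $K$ is independent
of $\G$,
\[
\PP(\bm p\in\D\mid K=k)=\EE\big[h_Z(\bm X^{(k)})\big].
\]
By \eqref{eq:rows}, the integrand is increasing in $k$.
\end{proof}

\begin{remark}[Choice of versions]
We have read the PRDS assumption in (i) as a property of one regular
conditional distribution of $\bm T$ given $T_i$. The conclusion stands if the
increasing version is allowed to depend on the set. Define $h$ from any regular
conditional distribution. It is symmetric and decreasing in $\bm c$, and each
$h(\cdot,\bm c)$ agrees $F_i$-almost everywhere with an increasing function.
For $j\ne j'$ and rational $s$, let $\bm c$ consist of $s$ and the $m-1$
coordinates of $\bm X$ other than $X_j$ and $X_{j'}$. By independence and
Fubini's theorem, almost surely $X_j<X_{j'}$ implies
$h(X_j,\bm c)\le h(X_{j'},\bm c)$, simultaneously for these countably many
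choices. Taking $X_j=W_k<s<W_{k+1}=X_{j'}$ gives, almost surely,
\[
h(\bm X^{(k)})\le h(W_k,\bm c)\le h(W_{k+1},\bm c)\le h(\bm X^{(k+1)}).
\]
\end{remark}

\subsection{Results in Section~\ref{sec:fdr}}\label{app:fdr}

\begin{proof}[Proof of Theorem~\ref{thm:fdr}]
If $\tau_q=T_l$ for some $l\in\I$, then no control equals $\tau_q$. In that
case $\Vnc$ is constant near $\tau_q$ while $R$ is increasing, so
$\tau_q\in\A$. The procedure thus agrees almost surely with the rule
\begin{equation}\label{eq:rule}
\text{reject $H_l$ if and only if $T_l\le t$ for some $t\in\A$,}
\end{equation}
which we use from now on. When $\A$ is nonempty,
$\widehat R=\max_{t\in\A}R(t)$.

\textbf{Step 1: one null.}
Fix $i\in\I_0$, and let $Q_l(u)=\inf\{t:F_l(t)\ge u\}$. By (b), we may generate
the data as
\[
T_i=Q_i(X_0),\qquad T_{n+j}=Q_{n+j}(X_j),\quad 1\le j\le m,
\]
where $X_0,\dots,X_m$ are i.i.d.\ uniform on $(0,1)$ and independent of
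$Z=\bm T_{-i}$. By (a), $Q_{n+j}\le Q_i$ for every $j$. Condition on $\G$. By
Lemma~\ref{lem}, there remain $m+1$ equally likely data sets, generated by
$\bm X^{(1)},\dots,\bm X^{(m+1)}$ and all having the same $\bm T_{-i}$.

If none of them rejects $H_i$, then $\EE[\xi_i\mid\G]=0$. Otherwise let $k$ be
the last one that does. In data set $k$, choose $t\in\A$ with
$R(t)=\widehat R$, so that $Q_i(W_k)\le t\le\lambda$. By \eqref{eq:rows}, in
each of the data sets $1,\dots,k$,
\begin{itemize}
\item $T_i$ and the $k-1$ controls $T_{n+\sigma(1)},\dots,T_{n+\sigma(k-1)}$
are generated by uniforms that are at most $W_k$, so they are at most
$Q_i(W_k)\le t$;
\item every other statistic has the value that it has in data set $k$.
\end{itemize}
These data sets therefore share the functions $R$ and $\Vnc$ on $[t,1]$, and
hence also $\hat\pi$ and $\A\cap[t,\lambda]$. So each of them rejects $H_i$ and
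makes exactly $R(t)$ rejections. Using $\Vnc(t)\ge k-1$ and then $t\in\A$, we
get
\begin{equation}\label{eq:count}
\EE[\xi_i\mid\G]=\frac{k}{(m+1)R(t)}
\le\frac{\Vnc(t)+a}{(m+1)R(t)}\le\frac{q}{n\hat\pi},
\end{equation}
with $R$, $\Vnc$ and $\hat\pi$ evaluated in data set $k$. For $\lambda=1$ this
gives $\EE[\xi_i]\le q/n$, and so $\FDR\le qn_0/n$.

\textbf{Step 2: the sum for $\lambda<1$.}
Consider the following two functions of $\G$:
\[
N=\#\{r:W_r>F_i(\lambda)\},\qquad
B=\#\{l\in\I\setminus\{i\}:T_l>\lambda\}.
\]
The control $T_{n+j}$ exceeds $\lambda$ only if its uniform exceeds
$F_{n+j}(\lambda)\ge F_i(\lambda)$, so $m-\Vnc(\lambda)\le N$. In data set $k$
we also have $T_i\le\lambda$, so $n-R(\lambda)=B$. Thus \eqref{eq:count} yields
\[
\EE[\xi_i\mid\G]\le q\cdot\frac{N}{m+1}\cdot\frac{1}{1+B},
\]
which also holds when no data set rejects $H_i$. Now $B$ is independent of
$(N,T_i)$, and $\EE[N]=(m+1)\,\PP(T_i>\lambda)$. Taking expectations,
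\[
\EE[\xi_i]\le q\,\PP(T_i>\lambda)\,\EE\Big[\frac1{1+B}\Big]
=q\,\EE\Big[\frac{\ind{T_i>\lambda}}{1+B}\Big]
=q\,\EE\Big[\frac{\ind{T_i>\lambda}}{\#\{l\in\I:T_l>\lambda\}\vee1}\Big].
\]
The fractions in the last expectation sum over $i\in\I_0$ to at most $1$. Hence
$\FDR\le q$.
\end{proof}

\end{document}
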